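\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{Collaborative Prediction Revisited:\\ Information Aggregation via the Last Two Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Collina, Globus-Harris, Goel, Gupta, Roth, and Shi on collaborative prediction. Two parties see different features of adversarially chosen examples and exchange only predictions. The theorem says that, under a weak learning condition, they can efficiently compete with a class of models that use all of the features. The original proof passes through swap regret algorithms, calibration, and an agreement theorem. Ours needs none of these. In each round the speaker consults a copy of an ordinary no-regret learner, selected by the last two messages, and announces its rounded prediction. The analysis consists of two elementary lemmas and a one-line recurrence. It also gives more than the original: the reduction is deterministic, needs no assumption on fat-shattering dimension, and has a smaller regret bound that never deteriorates as conversations get longer.
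\end{abstract}

\section{Introduction}

Suppose that a physician and a diagnostic model must assess the same patients. The physician has met them, the model has processed their scans, and neither can hand its evidence to the other in a usable form. What they can do is take turns stating a risk estimate. Can such a conversation be as accurate as a model fit to the evidence of both?

\citet{collab} showed that it can, even on an adversarial sequence of examples, provided that the parties' model classes satisfy a weak learning condition. Their proof follows the theory of Bayesian agreement. It converts each party's no-regret learner into a no-swap-regret learner, deduces that the predictions are calibrated, and uses calibration to find a round at which the parties nearly agree. From that round it constructs a nearby prediction sequence with low swap regret to both classes. It then applies a boosting theorem to this sequence, and carries the guarantee forward to the last round.

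In this paper we prove the same theorem directly. The weak learning condition says that a poor sequence of predictions can be improved by splitting the days according to the predicted value and letting the better party refit each part. This is a statement about the level sets of a prediction that has \emph{already been announced}. Competing on those level sets is easy, because both parties know which one they are in before they speak. Two further rounds are enough to realize the improvement, and the theorem follows by repetition.

\subsection{Our Model and Results}

On each of $T$ days, Alice sees features $x_A^t$ and Bob sees features $x_B^t$. They alternate predictions for $K$ rounds, and then the label $y^t\in[0,1]$ is revealed. Each has an online learner for a class of models on their own features, $\cH_A$ or $\cH_B$. The last prediction of each day is scored by squared error against a class $\cH_J$ on the joint features. The weak learning condition asks that whenever a joint model beats the best constant by $\gamma$, a model of one of the parties beats it by $w(\gamma)$.

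\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]
If both learners have external regret at most $R$ and the weak learning condition holds, then there is a protocol, making one learner call per round, whose regret to $\cH_J$ is at most
\[
2T\,w^{-1}\!\left(10\,(R/T)^{1/3}+3/K\right).
\]
This is $o(T)$ whenever $R=o(T)$ and $K\to\infty$.
\end{theorem}

The complete proof occupies Sections~\ref{sec:boost} and~\ref{sec:analysis}, and uses no outside result other than Jensen's inequality. In Section~\ref{sec:end} we check that it implies the main theorem of \citet{collab} (their Theorem~4.6, stated informally as Theorem~1.5). For norm-bounded linear classes it improves their regret bound from $\tilde O(T^{55/56})$ to $\tilde O(T^{5/6})$, with $K$ tuned in each case.

Our protocol differs from theirs. However, they also prove guarantees for \emph{any} two parties with low ``conversation swap regret'' (their Theorems~4.2 and~4.3). These are not needed for our proof, but the same argument recovers and sharpens them, as we show in Section~\ref{sec:csr}.

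\subsection{Related Work}

\paragraph{Agreement.}
The study of agreement among Bayesians goes back to \citet{aumann}. \citet{aaronson} bounded the number of messages it requires, and \citet{fnw} gave conditions under which it implies accuracy. \citet{tractable} replaced Bayesian rationality with online calibration. We take the model and the weak learning condition from \citet{collab}. Both of the last two papers run a separate algorithm for each round and each bucket of the previous message. There the algorithms must be calibrated or have low swap regret. Our observation is that external regret is enough if one indexes by the previous \emph{two} messages.

\paragraph{Boosting on Level Sets.}
Our protocol can be read as an online, two-party version of LSBoost \citep{lsboost}, which repeatedly regresses on the level sets of its current predictor and rounds. That scheme is related to boosting by branching programs \citep{mm,kalai}, and \citet{collab} use it as an inner loop in their batch algorithm. Chains of online learners are standard in online boosting \citep{ogb}. Running one learner per value of a reference forecast is the basic device of calibeating \citep{fh,chjl}.

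\paragraph{Other Routes to Information Aggregation.}
The closest argument we know is that of \citet[Section~6.4]{behr}, who use weak learning to show that a potential increases along a Bayesian conversation. They assume a known prior and condition on the whole conversation. Doing so online would take a number of learners exponential in $K$. \citet{krr} and \citet{bateni} analyze agents who use earlier predictions as regression features. These arguments also avoid swap regret, but they concern a fixed distribution and additive benchmarks. To our knowledge, the only previous proof of the adversarial theorem under the general weak learning condition is the original one.

\section{Preliminaries}\label{sec:prelim}

On day $t\in[T]$ an adaptive adversary chooses $x^t=(x_A^t,x_B^t)\in\cX_A\times\cX_B$ and $y^t\in[0,1]$. Alice observes only $x_A^t$ and Bob only $x_B^t$. In round $k=1,\dots,K$ the \emph{speaker}, who is Alice for odd $k$ and Bob for even $k$, announces a prediction $p_k^t\in[0,1]$. Both then observe $y^t$. We write $p_k=(p_k^1,\dots,p_k^T)$.

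The classes $\cH_A$, $\cH_B$, and $\cH_J$ consist of real-valued functions on $\cX_A$, $\cX_B$, and $\cX_A\times\cX_B$. We regard all of them as functions of $x$. The following are Assumption~1 and Definition~3.1 of \citet{collab}, in the form in which we use them.

\begin{assumption}\label{ass:const}
Every constant function with value in $[0,1]$ belongs to $\cH_A$ and to $\cH_B$.
\end{assumption}

\begin{definition}[$w$-Weak Learning Condition]\label{def:weak}
Let $w:[0,1]\to[0,1]$ be continuous, convex, and strictly increasing, with $w(\gamma)\le\gamma$. The condition holds if, for every distribution over $(x,y)$, every $\gamma\in[0,1]$, and every $h_J\in\cH_J$,
\[
\E(h_J(x)-y)^2\le\Var(y)-\gamma
\quad\Longrightarrow\quad
\exists\,h\in\cH_A\cup\cH_B:\ \ \E(h(x)-y)^2\le\Var(y)-w(\gamma).
\]
We set $w^{-1}(z)=1$ for $z>w(1)$.
\end{definition}

\begin{definition}[External Regret]
An online learner has \emph{regret $R$} for $\cH$ if, on every sequence of at most $T$ examples, its total squared error exceeds that of each $h\in\cH$ by at most $R$.
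\end{definition}

Any learner with outputs in $[0,1]$ has regret $T$, so we take $0<R\le T$.

\subsection{Errors on Level Sets}

All of our arguments concern one fixed realized transcript. For a sequence $q\in\R^T$, a class $\cH$, and a set of days $S\subseteq[T]$, let
\[
L(q,S)=\frac1T\sum_{t\in S}(q^t-y^t)^2,\qquad L(q)=L(q,[T]),\qquad \OPT(\cH,S)=\inf_{h\in\cH}L(h,S),
\]
where a function $h$ stands for the sequence $(h(x^t))_t$. Since one may use the same $h$ on every part of a partition,
\begin{equation}\label{eq:split}
\sum_{i}\OPT(\cH,S_i)\le\OPT(\cH,S)\qquad\text{whenever the sets $S_i$ partition $S$.}
\end{equation}
We also use that $z\mapsto(z-y)^2$ is $2$-Lipschitz on $[0,1]$ when $y\in[0,1]$.

\begin{definition}[Refitted Error]
Let $\LS(q)$ be the partition of $[T]$ into the nonempty level sets $\{t:q^t=v\}$. The \emph{refitted error} of $q$ is
\[
\Phi(q)=\sum_{S\in\LS(q)}\OPT(\cH_A\cup\cH_B,S).
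\]
\end{definition}

\section{Boosting on Level Sets}\label{sec:boost}

In this section we show that refitting a sequence either brings it close to the joint benchmark or lowers its error by a definite amount. The use of Jensen's inequality is borrowed from Lemma~3.4 of \citet{collab}.

\begin{lemma}\label{lem:boost}
Under the $w$-weak learning condition, for all $q\in[0,1]^T$, $h_J\in\cH_J$, and $\theta\in[0,1]$,
\[
\Phi(q)\le\max\{L(h_J)+\theta,\ L(q)-w(\theta)\}.
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the sequence that predicts the label mean on each $S\in\LS(q)$. The mean is the best constant, so $L(\mu)\le L(q)$. Define
\[
\gamma_S=\max\Big\{0,\ \frac{T}{|S|}\big(L(\mu,S)-L(h_J,S)\big)\Big\}\in[0,1],
\qquad
\gamma=\sum_{S}\frac{|S|}{T}\gamma_S\ \ge\ L(\mu)-L(h_J).
\]
Weak learning, applied to the empirical distribution on $S$, gives
\[
\OPT(\cH_A\cup\cH_B,S)\le L(\mu,S)-\frac{|S|}{T}\,w(\gamma_S).
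\]
(If $\gamma_S=0$, this holds by Assumption~\ref{ass:const} and $w(0)=0$.) Summing over $S$ and applying Jensen's inequality yields $\Phi(q)\le L(\mu)-w(\gamma)$. If $\gamma\le\theta$, the right side is at most $L(h_J)+\theta$. Otherwise it is at most $L(q)-w(\theta)$.
\end{proof}

\section{Collaboration from External Regret}\label{sec:online}

We now give a protocol in which round $k+2$ attains the refitted error of round $k$, up to a small loss. On each level set of $p_k$, the next speaker competes with their own class. The speaker after that competes both with their own class and with the message they have just heard. So the second reply matches whichever class is better on that level set, although nobody knows in advance which one this is.

\begin{algorithm}[ht]
\caption{Collaboration using the last two messages}\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Input} Learners for $\cH_A$ and $\cH_B$, each with regret $R$.
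\STATE Let $m=\lceil(T/R)^{1/3}\rceil$ and $G=\{\frac1{2m},\frac3{2m},\dots,\frac{2m-1}{2m}\}$. Set $p_{-1}^t=p_0^t=\frac1{2m}$ for all $t$.
\STATE For each $k\in[K]$ and $u,v\in G$, the speaker of round $k$ keeps a copy $M_{k,u,v}$ of their learner.
\FOR{each day $t=1,\dots,T$}
  \FOR{each round $k=1,\dots,K$}
    \STATE The speaker gives their own features to $M_{k,u,v}$, where $(u,v)=(p_{k-2}^t,p_{k-1}^t)$.
    \STATE The speaker announces $p_k^t$, a point of $G$ nearest to the output of this copy.
  \ENDFOR
  \STATE The $K$ copies consulted today are updated with $y^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Copies can be created when first consulted. Each round then costs one prediction, one update, and $\lceil\log_2m\rceil$ bits of communication, so the protocol is efficient whenever the learners are.

\begin{theorem}\label{thm:main}
Suppose that the $w$-weak learning condition holds and that Alice and Bob run Algorithm~\ref{alg:main}. Let $\delta=10(R/T)^{1/3}$. For every $K\ge1$, every sequence of examples, and every $h_J\in\cH_J$,
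\[
\sum_{t=1}^T(p_K^t-y^t)^2-\sum_{t=1}^T(h_J(x^t)-y^t)^2\ \le\ 2T\,w^{-1}\!\left(\delta+\frac3K\right).
\]
\end{theorem}

\subsection{Algorithm Analysis}\label{sec:analysis}

We first prove the two-round guarantee, and then iterate it.

\begin{lemma}\label{lem:two}
For $0\le k\le K-2$, we have $L(p_{k+2})\le\Phi(p_k)+\delta$.
\end{lemma}

\begin{proof}
Let $\cH^{(i)}$ be the class of the speaker in round $i$. A \emph{cell} of round $i$ is the set of days on which a given copy $M_{i,u,v}$ is consulted. Rounding to $G$ amounts to clipping to $[0,1]$ and then moving by at most $1/(2m)$, so it adds at most $1/m$ to each day's squared error. Hence every cell $Q$ of round $i$ satisfies
\begin{equation}\label{eq:cell}
L(p_i,Q)\le\OPT(\cH^{(i)},Q)+\frac{R+|Q|/m}{T}.
\end{equation}

Fix $S\in\LS(p_k)$ and let $\eps_S=(mR+|S|/m)/T$. In each of rounds $k+1$ and $k+2$, the message $p_k^t$ is one of the two that select the copy. So in each of these rounds, $S$ is a disjoint union of at most $m$ cells. Summing \eqref{eq:cell} over those cells gives
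\begin{align*}
L(p_{k+1},S)&\le\OPT(\cH^{(k+1)},S)+\eps_S,\\
L(p_{k+2},S)&\le\OPT(\cH^{(k+2)},S)+\eps_S,\\
L(p_{k+2},S)&\le L(p_{k+1},S)+\eps_S.
\end{align*}
The first two lines use \eqref{eq:split}. For the third, $p_{k+1}$ is constant on each cell $Q$ of round $k+2$, so $\OPT(\cH^{(k+2)},Q)\le L(p_{k+1},Q)$ by Assumption~\ref{ass:const}.

The classes $\cH^{(k+1)}$ and $\cH^{(k+2)}$ are $\cH_A$ and $\cH_B$ in some order, so the three lines imply
\[
L(p_{k+2},S)\le\OPT(\cH_A\cup\cH_B,S)+2\eps_S.
\]
Now sum over the at most $m$ level sets. Since $(T/R)^{1/3}\le m\le2(T/R)^{1/3}$, we have $\sum_S2\eps_S\le 2m^2R/T+2/m\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $e_k=L(p_k)-L(h_J)$ and $\theta=w^{-1}(\delta+3/K)$. We must show $e_K\le2\theta$. Every $e_k$ is at most $1$, so we may assume $\theta<1$. Then $\delta+3/K=w(\theta)\le\theta<1$, which gives $\delta\le\theta$ and $K>3$. By Lemmas~\ref{lem:two} and~\ref{lem:boost},
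\begin{equation}\label{eq:rec}
e_{k+2}\ \le\ \max\{\theta,\ e_k-w(\theta)\}+\delta\ \le\ \max\{2\theta,\ e_k-3/K\}.
\end{equation}
Applying this $n=\lfloor K/2\rfloor\ge K/3$ times gives $e_K\le\max\{2\theta,\ e_{K-2n}-1\}=2\theta$.
\end{proof}

\begin{remark}
Theorem~8.6 of \citet{collab} shows that a sequence can have no external regret to $\cH_A$ and $\cH_B$ and still have regret to $\cH_J$. This is consistent with our result, since our learners have low external regret on every cell, and not only over all of $[T]$.
\end{remark}

\subsection{End-to-End Results}\label{sec:end}

Theorem~4.6 of \citet{collab} assumes the weak learning condition and efficient learners with regret $\tilde O(T^{\alpha_A})$ and $\tilde O(T^{\alpha_B})$, where $\alpha_A,\alpha_B\in(0,1)$. It also assumes that $\cH_A$ and $\cH_B$ are bounded and have finite sequential fat-shattering dimension. It asserts that some efficient protocol has, with probability $1-\rho$, regret to $\cH_J$ at most
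\begin{equation}\label{eq:old}
2Tw^{-1}\!\Big(\tilde O\big(T^{-\alpha'}\sqrt{\log(K/\rho)}+K^{-1/3}\big)\Big)
+\tilde O\big(KT^{1-\alpha''}\log^{1/4}(K/\rho)\big)+O(T^{\alpha})
\end{equation}
for some $\alpha,\alpha',\alpha''\in(0,1)$, and that the regret is sublinear if $K=\omega(1)$ and $K=o(T^{\alpha''})$.

To recover this, apply Theorem~\ref{thm:main} with $R=\tilde O(T^{a})$, where $a=\max\{\alpha_A,\alpha_B\}$.\footnote{As in the original reduction, the learners are run on subsequences whose length is not known in advance. A learner whose bound holds only at a prescribed horizon can be clipped to $[0,1]$ and restarted after every $b=\lceil\sqrt T\rceil$ examples. This gives $R\le(T/b)\,\tilde O(b^{a})+b=\tilde O(T^{(1+a)/2})$, which suffices for \eqref{eq:old}. If the learners are randomized and their bounds hold with high probability against adaptive adversaries, take a union bound over the $Km^2$ copies.} The regret is at most
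\[
2Tw^{-1}\!\Big(\tilde O\big(T^{-(1-a)/3}\big)+3/K\Big).
\]
This is bounded by the first term of \eqref{eq:old} alone, with $\alpha'=(1-a)/3$. Since $w^{-1}(z)\to0$ as $z\to0$, it is $o(T)$ for every $K=\omega(1)$. We have not used boundedness, the fat-shattering assumption, or any upper limit on $K$.

Finally, we specialize to linear models. The proof, in Appendix~\ref{app:linear}, only verifies the hypotheses of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:linear}
Let $\cX_A=\cX_B$ be the Euclidean unit ball of $\R^d$, let $C\ge1/2$, and let
\[
\cH_J=\{x\mapsto\langle u_A,x_A\rangle+\langle u_B,x_B\rangle+b\ :\ \|u_A\|_2,\|u_B\|_2\le C,\ b\in\R\}.
\]
There is a deterministic polynomial-time protocol whose regret to $\cH_J$ is
\[
O\Big(C\big(C^2+d\ln(T+1)\big)^{1/6}\,T^{5/6}+CT/\sqrt K\Big).
\]
For fixed $C$ and $d$, this is $\tilde O(T^{5/6})$ once $K\ge T^{1/3}$.
\end{corollary}

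\section{Collaboration under Conversation Swap Regret}\label{sec:csr}

So far we have chosen the algorithm that the parties run. We now consider arbitrary parties who satisfy the condition of \citet[Definition~2.7]{collab}, which includes parties who run the algorithm of that paper.

\begin{definition}[Conversation Swap Regret]\label{def:csr}
Let $f_B:[0,T]\to[0,\infty)$ be concave, and partition $[0,1]$ into $1/g_B$ intervals of width $g_B$, called Bob's buckets. Bob has \emph{$(f_B,g_B)$-conversation swap regret} if for each round $k\ge2$ in which he speaks and each of his buckets $I$, the set $S=\{t:p_{k-1}^t\in I\}$ satisfies
\[
L(p_k,S)\le\sum_{S'\in\LS(p_k)}\OPT(\cH_B,S\cap S')+\frac{f_B(|S|)}{T}.
\]
The definition for Alice is the same, with $A$ in place of $B$.
\end{definition}

In our notation, the swap regret of a sequence $q$ to $\cH_A\cup\cH_B$ is $T(L(q)-\Phi(q))$.

\begin{theorem}\label{thm:csr}
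Suppose that both parties satisfy Definition~\ref{def:csr}, and let
\[
\beta=\frac{f_A(g_AT)}{g_AT}+\frac{f_B(g_BT)}{g_BT}+g_A+g_B.
\]
\begin{enumerate}
\item For some round $k$, there is a sequence $q$ with $\|q-p_k\|_1\le T(g_A+g_B)/2$ whose swap regret to $\cH_A\cup\cH_B$ is at most $T(2\beta+3/K)$.
\item Under the $w$-weak learning condition, the regret of $p_K$ to $\cH_J$ is at most $2Tw^{-1}(2\beta+3/K)$.
\end{enumerate}
\end{theorem}

These statements imply Theorems~4.2 and~4.3 of \citet{collab}, where the quantity in place of $2\beta+3/K$ is at least $\frac{11}{2}\beta+8(2K)^{-1/3}$. The proof, in Appendix~\ref{app:csr}, replaces Lemma~\ref{lem:two} by a one-round analogue. It too makes no use of calibration or agreement.

\section{Discussion and Future Work}

Online information aggregation requires only that each party have low external regret conditional on the last two messages. The analysis never has to show that the parties agree, because it bounds their error directly. We have treated the online regression setting, and have not revisited the decision-theoretic, batch, or Bayesian extensions of \citet{collab}. We do not claim that our rates are optimal. It would be interesting to find the best regret achievable with $K$ short messages per day, even for linear classes.

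\appendix

\section{Proof of Corollary~\ref{cor:linear}}\label{app:linear}

Let $\cH_A$ and $\cH_B$ each consist of the functions $z\mapsto\langle u,z\rangle+b$ with $\|u\|_2\le C$ and $b\in[0,1]$. These classes satisfy Assumption~\ref{ass:const}.

\paragraph{Learners.}
We use the forecaster of \citet{vovk} and \citet{aw}, which is deterministic and runs in polynomial time. On any $n$ examples with features in $[-1,1]^D$ and labels in $[-1,1]$, its regret to each linear function $\langle v,\cdot\rangle$ is at most $\|v\|_2^2+D\ln(n+1)$, and it need not know $n$. Appending a constant coordinate to the features gives learners with regret $R\le C^2+1+(d+1)\ln(T+1)$.

\paragraph{Weak learning.}
For completeness we repeat the calculation from Theorem~3.6 of \citet{collab}. Fix a distribution and let $\mu=\E y$. Every $h$ satisfies
\[
\Var(y)-\E(h-y)^2=2\,\E[h\,(y-\mu)]-\E(h-\mu)^2.
\]
Suppose that the left side is at least $\gamma\in[0,1]$ for $h=\langle u_A,x_A\rangle+\langle u_B,x_B\rangle+b\in\cH_J$. Then one of the two linear terms, call it $\ell$, has $\E[\ell\,(y-\mu)]\ge\gamma/4$. Let $\lambda=\gamma/(4C^2)\le1$, so that $\mu+\lambda\ell\in\cH_A\cup\cH_B$. By the same identity and $|\ell|\le C$, this function improves on $\Var(y)$ by at least $\lambda\gamma/2-\lambda^2C^2=\gamma^2/(16C^2)$.

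Thus Definition~\ref{def:weak} holds with $w(\gamma)=\gamma^2/(16C^2)$, and $w^{-1}(z)\le4C\sqrt z$ for all $z\ge0$. Theorem~\ref{thm:main} bounds the regret by $8CT\sqrt{10(R/T)^{1/3}+3/K}$, as required. \qed

\section{Proof of Theorem~\ref{thm:csr}}\label{app:csr}

Both claims are trivial for $K\le3$, so let $K>3$ and fix $2\le k<K$. By symmetry, suppose that Alice speaks in round $k$. Let $q^t$ be the midpoint of Bob's bucket containing $p_k^t$. Then $\|q-p_k\|_1\le Tg_B/2$ and $L(q)\le L(p_k)+g_B$.

The sets $S\cap S'$ in Alice's condition at round $k$ refine $\LS(q)$, because $p_k$ is constant on each of them. So do those in Bob's condition at round $k+1$, because the bucket of $p_k$ is constant on each of them. Sum each condition over the buckets, and use \eqref{eq:split} and concavity:
\[
L(p_k)\le\sum_{S\in\LS(q)}\OPT(\cH_A,S)+\frac{f_A(g_AT)}{g_AT},
\qquad
L(p_{k+1})\le\sum_{S\in\LS(q)}\OPT(\cH_B,S)+\frac{f_B(g_BT)}{g_BT}.
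\]
On each $S\in\LS(q)$, both optima are at most $L(q,S)$ by Assumption~\ref{ass:const}. Their sum is therefore at most $\OPT(\cH_A\cup\cH_B,S)+L(q,S)$. Adding the two inequalities and using $L(q)\le L(p_k)+g_B$, we obtain
\begin{equation}\label{eq:one}
L(p_{k+1})\le\Phi(q)+\beta.
\end{equation}

For the first claim, \eqref{eq:one} gives $L(q)-\Phi(q)\le L(p_k)-L(p_{k+1})+2\beta$. The $K-2$ differences $L(p_k)-L(p_{k+1})$ sum to at most $1$, so one of them is at most $1/(K-2)\le3/K$.

For the second, fix $h_J\in\cH_J$, and let $e_k=L(p_k)-L(h_J)$ and $\theta=w^{-1}(2\beta+3/K)$. As before we may assume $\theta<1$, so that $2\beta+3/K=w(\theta)\le\theta$. By \eqref{eq:one} and Lemma~\ref{lem:boost},
\[
e_{k+1}\le\max\{\theta,\ e_k+\beta-w(\theta)\}+\beta\le\max\{2\theta,\ e_k-3/K\}.
\]
Applying this $K-2\ge K/3$ times gives $e_K\le\max\{2\theta,\ e_2-1\}=2\theta$. \qed

\end{document}
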